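# The worst-case regret of support-aware Thompson Sampling for general risk criteria

Claude

*Autonomous unpublished manuscript*

**Abstract.** The algorithm B-CVTS of Baudry, Gautron, Kaufmann and Maillard adds the support bound to the rewards of each arm, re-weights them at random, and plays the arm with the largest resulting CVaR. Its authors suggested using the same rule with any criterion. We determine its worst-case regret over all criteria that are monotone for stochastic dominance and Lipschitz for the Kolmogorov distance. The minimax regret on this class is $T^{1/2+o(1)}$, but the regret of Thompson Sampling is $T^{\theta+o(1)}$ for a universal constant with $2/3<\theta\le\sqrt3-1$. In the worst case it is therefore polynomially worse than explore-then-commit. Two arms and one fixed distortion risk measure attain this rate. We identify $\theta$ through the negative moments of the probability that an Ornstein–Uhlenbeck process stays above a frozen independent copy. Without monotonicity, the regret can be nearly linear on a fixed instance.

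## 1 Introduction

A risk-aware bandit has $K$ arms with unknown distribution functions $F_1,\dots,F_K$ on $[0,1]$, ranked by a known criterion $\rho$. A strategy that pulls arms $A_1,\dots,A_T$ has regret
$$\mathcal R_T=\mathbb E\sum_{t=1}^T\Big(\max_k\rho(F_k)-\rho(F_{A_t})\Big).$$
Riou and Honda (2020) gave an asymptotically optimal non-parametric Thompson Sampling algorithm for the mean. Baudry et al. (2021) observed that it samples a whole distribution for each arm, so that any criterion can be evaluated on the sample. They proved asymptotic optimality for the CVaR and left other criteria open.

We ask how much this general recipe can lose by a given horizon. Let $\mathcal M$ be the class of measurable criteria such that, for all $F$ and $G$,
$$\rho(F)-\rho(G)\le\sup_{x\in\mathbb R}\big(G(x)-F(x)\big).\tag{1}$$
These are the criteria that respect stochastic dominance and are 1-Lipschitz for the sup norm. The class contains the *distortion risk measures*
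$$\rho_g(F)=\int_0^1g(1-F(x))\,dx$$
with $g$ nondecreasing and 1-Lipschitz, among them the mean and $\alpha\,\mathrm{CVaR}_\alpha$. The value of the Lipschitz constant only rescales the regret.

The class $\mathcal M$ is statistically easy. By (1) and the Dvoretzky–Kiefer–Wolfowitz (DKW) inequality (Massart, 1990), the optimistic distribution functions of Tamkin et al. (2019) give regret $O(\sqrt{KT\log T})$. Explore-then-commit gives $T^{2/3+o(1)}$ for fixed $K$.

**Related work.** Cassel et al. (2018) study UCB strategies for general criteria. Chang and Tan (2022) define the non-parametric algorithm for general $\rho$, with distortion risk measures as a main example, and analyze its multinomial counterpart. Chang (2026) states asymptotic optimality of the non-parametric algorithm for continuous criteria (but see Proposition 3). These Thompson Sampling results concern a fixed instance, and we know of no earlier worst-case analysis on $\mathcal M$. For Bernoulli means, Thompson Sampling is minimax optimal up to logarithms (Agrawal and Goyal, 2013). The failures found by Hamidi and Bayati (2020) and Zhang and Combes (2021) require high-dimensional action sets.

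The closest work in probability is by Mallein and Miłoś (2018). They study a process that must stay above an independent frozen "wall", and prove that its survival probability decays faster for a typical wall than on average. Regret depends on the negative moments of this probability. Our proofs do not use their results.

**Contributions.** We show that the worst-case regret on $\mathcal M$ is $(T^\theta+\sqrt{KT})\,T^{o(1)}$ (Theorems 2 and 3). Theorem 1 identifies $\theta$ and proves $2/3<\theta\le\sqrt3-1$. Section 4 explains why the CVaR escapes this rate, shows that even $\sqrt n$ pseudo-observations do not restore the minimax rate, and treats mean–variance.

## 2 Thompson Sampling Algorithm

**Notations.** We identify a distribution with its distribution function. The successive rewards of arm $k$ are $Z_{k,1},Z_{k,2},\dots$ Arm 1 is optimal.

> **Algorithm $\rho$-TS.** At round $t$, for each arm $k$ with $n$ past rewards, draw $(w_0,\dots,w_n)\sim\mathrm{Dir}(1,\dots,1)$ and set
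> $$G_{k,t}=w_0\delta_1+\sum_{i=1}^nw_i\delta_{Z_{k,i}}.$$
> Pull an arm with the largest index $\rho(G_{k,t})$, breaking ties arbitrarily.

For the CVaR this is B-CVTS.

**A distribution-free representation.** Write the rewards of an arm as $F^{-1}(U_i)$, with $U=(U_i)_{i\ge1}$ i.i.d. uniform on $[0,1]$. Generate its weights as the spacings of further independent uniforms $V_1,\dots,V_n$. Define the counting functions of the data and of the sampler,
$$D_n(u)=\#\{i\le n:U_i\le u\},\qquad S_n(u)=\#\{i\le n:V_i\le u\}.$$
Let $\Gamma_n(u)$ be the $D_n(u)$-th smallest of $V_1,\dots,V_n$, or $0$ if $D_n(u)=0$. The sampled distribution function is then $\Gamma_n\circ F$ on $[0,1)$. For $v\ge0$,
$$\Gamma_n(u)\le v\iff S_n(v)\ge D_n(u).\tag{2}$$
Since $S_n\circ\Gamma_n=D_n$, two applications of DKW give
$$\mathbb P\big(\sup_u|\Gamma_n(u)-u|>\varepsilon\big)\le4e^{-n\varepsilon^2/2}.\tag{3}$$
By (1), conditionally on $U$, the index is at least $\rho(F)-\varepsilon$ with probability at least
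$$p_n(\varepsilon)=\mathbb P\big(S_n(u+\varepsilon)\ge D_n(u)\ \text{for all }u\in[0,1]\ \big|\ U\big).$$
This quantity depends on neither $\rho$ nor $F$.

**Remark 1.** The ballot theorem gives $\mathbb Ep_n(0)=1/(n+1)$. If $p_n(0)$ were close to its mean, the best arm would need about $\varepsilon^{-2}$ rounds to collect $1/\varepsilon$ rewards, the point at which a gap $\varepsilon$ starts to help it. This is exactly the delay that $\sqrt T$ regret allows. The excess regret comes from the fluctuations of $p_n$.

## 3 Regret Analysis

### 3.1 The regret exponent

Let $X$ and $Y$ be independent stationary Ornstein–Uhlenbeck (OU) processes, centered and with covariance $e^{-|t-t'|/2}$. Set
$$Q_\tau=\mathbb P\big(X\ge Y\text{ on }[0,\tau]\ \big|\ Y\big).$$

**Theorem 1 (The exponent).** *For $s\in[0,1)$ the limit*
$$\Lambda(s)=\lim_{\tau\to\infty}\frac1\tau\log\mathbb E\,Q_\tau^{-s}$$
*exists. The function $\Lambda$ is continuous, convex and nondecreasing, with $\Lambda(s)\le s/(1-s)$ and $\Lambda(1/3)>1/3$. Hence $s+2\Lambda(s)=1$ has a unique solution $s_\star$, and*
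$$\theta:=1-s_\star\in\big(2/3,\ \sqrt3-1\big].$$

The proof is in Appendix D.

### 3.2 Regret guarantees for $\rho$-TS

**Theorem 2 (Upper bound).** *Uniformly over $K$, over $\rho\in\mathcal M$ and over arms supported in $[0,1]$, the regret of $\rho$-TS satisfies*
$$\mathcal R_T\le T^{\theta+o(1)}+C\sqrt{KT\log T},$$
*where $C$ is an absolute constant.*

**Theorem 3 (Lower bound).** *There is a fixed distortion risk measure $\rho\in\mathcal M$ such that, for every $K\ge2$ and every horizon $T$, some $K$-armed instance gives $\rho$-TS regret*
$$\mathcal R_T\ge T^{\theta-o(1)}.$$
*The $o(1)$ does not depend on $K$, and the arms can be chosen with densities.*

For the mean, every algorithm has worst-case regret at least $c\sqrt{KT}$ (Auer et al., 2002). So for $2\le K\le T$, the regret of $\rho$-TS satisfies
$$\sup_{\rho\in\mathcal M}\ \sup_{F_1,\dots,F_K}\mathcal R_T=\big(T^\theta+\sqrt{KT}\big)\,T^{o(1)}.$$

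The two theorems are proved in Appendices B and C. The upper bound starts from the decomposition
$$\mathcal R_T\le\underbrace{\mathbb E\sum_{t\le T}\big(\rho(F_1)-\rho(G_{A_t,t})\big)^+}_{\text{(Under)}}+\underbrace{\mathbb E\sum_{t\le T}\|G_{A_t,t}-F_{A_t}\|_\infty}_{\text{(Over)}}.\tag{4}$$
The term (Over) is controlled by (3). The term (Under) is controlled by the waiting times $1/p_n(\varepsilon)$ of the best arm. The lower bound uses an instance on which waiting times of this size are actually incurred.

### 3.3 Technical challenges and tools

In the variable $t=\log\frac u{1-u}$, the standardized functions $S_n$ and $D_n$ are close to $X$ and $Y$ for $|t|$ up to about $\log n$. This suggests that $p_n(0)$ behaves like $Q_{2\log n}$. There are three obstacles.

**Extreme order statistics.** The Gaussian approximation fails near $0$ and $1$. We separate these zones by exact conditional independence, and treat them with the following bound.

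**Lemma 1.** *For all $n\ge1$, $\ \mathbb E\,p_n(0)^{-1/3}\le\exp\big(Cn^{2/3}\log(n+1)\big)$.*

**Sums of heavy-tailed waiting times.** Moments of order $s_\star<1$ cannot be added over $n$ without a polynomial loss. We therefore control whole windows of sample sizes. Put
$$L=\log T,\qquad m=L^{5/4},\qquad I_n=\{n,\dots,n+\lfloor n/m\rfloor\}.$$

**Lemma 2.** *Uniformly in $1\le n\le T$ and $T^{-1/2}\le\varepsilon\le1$,*
$$\mathbb E\max_{k\in I_n}\big(p_k(\varepsilon)+T^{-2}\big)^{-s_\star}\le T^{o(1)}\Big(1+\min\Big\{n,\frac1{n\varepsilon^2}\Big\}\Big)^{1-s_\star}.$$

**A lower bound at every horizon.** We build unfavorable data by concatenating blocks. Let
$$Q_\tau^{(j)}=\mathbb P\big(X\ge Y-2^{-j}\text{ on }[0,\tau]\cap2^{-j}\mathbb Z\ \big|\ Y\big).$$
By continuity of paths, $Q_\tau^{(j)}\downarrow Q_\tau$ as $j\to\infty$.

**Lemma 3.** *For each $\delta>0$ there is an integer $\gamma$ with the following property. Take any $\tau,j,b$, and $b$ translates of $[0,\tau]\cap2^{-j}\mathbb Z$ lying in intervals separated by gaps of at least $\gamma$. Let $Q_{[1]},\dots,Q_{[b]}$ be the corresponding copies of $Q^{(j)}_\tau$. Then*
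$$\mathbb P\big(X\ge Y-2^{-j}\text{ on all the translates}\ \big|\ Y\big)\le\prod_iQ_{[i]}^{1/(1+\delta)}.$$
*Moreover, $\mathbb E\prod_if(Q_{[i]})\ge\big(\mathbb Ef(Q_\tau^{(j)})\big)^b$ for every nonincreasing $f\ge0$.*

The three lemmas are proved in Appendix E.

## 4 Other Criteria and Variants

The proofs for this section are in Appendix F. The CVaR is a supremum of expected utilities, so its sample only needs to be optimistic for one utility. The next bound is then a direct consequence of a theorem of Vlassis and Thomas (2026).

**Proposition 1.** *Suppose $\rho\in\mathcal M$ and $\rho(F)=\sup_{f\in\mathcal F}\int f\,dF$ for a family $\mathcal F$ of nondecreasing real functions on $[0,1]$. Then $\mathcal R_T\le C\sqrt T\log T+C\sqrt{KT\log T}$.*

For general criteria one might try more pseudo-observations. However, they have little effect on the lowest quantiles.

**Proposition 2.** *Give an arm with $k$ rewards $r_k$ pseudo-observations at $1$, where $1\le r_k\le\sqrt{k+1}$. Then Theorem 3 holds with $\theta$ replaced by $\theta'=1-s'$, where $s'+\Lambda(s')=1$. Moreover $\theta'>1/2$.*

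Without monotonicity, logarithmic regret can fail on a fixed instance.

**Proposition 3.** *Let $\rho=\text{mean}-\lambda\cdot\text{variance}$ with $\lambda>1$. For each $\delta>0$ there is a fixed two-armed instance with bounded densities on which $\rho$-TS has $\mathcal R_T\ge T^{1-\delta}$ for all large $T$.*

Theorem 1 of Chang (2026), whose statement covers mean–variance, therefore needs a further assumption.

**Perspectives.** We do not have a closed form for $\theta$. The distortion in Theorem 3 is piecewise linear, with knots accumulating at $0$ and $1$. We leave open how much smoothness of a distortion is needed for regret $T^{1/2+o(1)}$.

## A Notations for the proofs

Throughout, $T$ is large and $c,C$ are positive absolute constants that may change from line to line. An event is *likely* if it has probability at least $1-CT^{-10}$. We write
$$u(t)=\frac{e^t}{1+e^t},\qquad\sigma_n(t)=\sqrt{n\,u(t)(1-u(t))}.$$
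Note that $\frac12\sqrt n\,e^{-|t|/2}\le\sigma_n(t)\le\sqrt n\,e^{-|t|/2}$.

**Lemma 4 (Coupling).** *Let $n\le T$. The sequence $U$ can be coupled with an OU process $Y$ so that the following event is likely: for all $t\in\mathbb R$ and all $k$ with $|k-n|\le2n/m$,*
$$\big|D_k(u(t))-k\,u(t)-\sigma_n(t)Y(t)\big|\le\eta\,\sigma_n(t)+C_0L.$$
*Here $C_0$ is an absolute constant and $\eta=C_0L^{-1/8}$.*

*Proof.* Komlós, Major and Tusnády (1975) construct a Brownian bridge $B$ such that
$$\mathbb P\big(\sup_u|D_n(u)-nu-\sqrt nB(u)|>C\log n+x\big)\le Ce^{-cx}.$$
The process $Y(t)=\sqrt nB(u(t))/\sigma_n(t)$ is OU, which settles $k=n$.

For other $k$, the difference $D_k-D_n$ is, up to sign, the counting function of $|k-n|$ uniforms. Apply Bernstein's inequality with a union bound over $k$ and over $u\in T^{-1}\mathbb Z$, and use monotonicity between grid points. On a likely event, the centered difference is everywhere at most $C\sqrt{|k-n|u(1-u)L}+CL$ in absolute value. Finally, $\sqrt{L/m}=L^{-1/8}$. ∎

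We couple $V$ with $X$ in the same way, independently of $(U,Y)$.

## B Proof of Theorem 2: upper bound

Assume $K\le T$, since otherwise the bound is trivial.

### B.1 The term (Over)

Generate a separate sequence $V$ for each arm and each round. Apply (3) with a union bound over arms, rounds and sample sizes. On a likely event, every sample built from $n$ rewards is within $C\sqrt{L/(n+1)}$ of its arm's distribution. Summing over the pulls of each arm and using Cauchy–Schwarz gives $\text{(Over)}\le C\sqrt{KTL}$.

### B.2 The term (Under)

Let $N(\varepsilon)$ count the rounds at which every index is below $\rho(F_1)-\varepsilon$. Then $\text{(Under)}=\int_0^1\mathbb EN(\varepsilon)\,d\varepsilon$.

Let $q_n(\varepsilon)\ge p_n(\varepsilon)$ be the probability, given the rewards of arm 1, that its index based on $n$ rewards is at least $\rho(F_1)-\varepsilon$. By (1), $q_0(\varepsilon)=1$.

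We use the waiting-time argument of Agrawal and Goyal (2013) and Riou and Honda (2020). Condition on all reward sequences. Consider the rounds at which arm 1 has $n$ rewards and all other indices are below $\rho(F_1)-\varepsilon$. At each of them, the fresh index of arm 1 reaches this threshold with probability $q_n(\varepsilon)$. When it does, arm 1 is pulled and the round is not counted. So the expected number of counted rounds at sample size $n$ is at most $1/q_n(\varepsilon)-1$. Since also $N(\varepsilon)\le T$,
$$\mathbb EN(\varepsilon)\le\mathbb E\min\Big\{T,\ \sum_{n=1}^T\Big(\frac1{q_n(\varepsilon)}-1\Big)\Big\}.\tag{5}$$

The terms with $n>10L/\varepsilon^2$ contribute $O(1)$ in total. Indeed $\min\{T,1/q-1\}\le(T+1)(1-q)$, and (3) gives $\mathbb E(1-q_n(\varepsilon))\le4T^{-5}$.

Let $\varepsilon\ge T^{-1/2}$ and $s=s_\star<1/3$. Cover the remaining sample sizes by $O(mL)$ windows $I_n$ with $n\le\min\{T,10L/\varepsilon^2\}$. For each window,
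$$\min\Big\{T,\sum_{k\in I_n}\frac1{p_k(\varepsilon)}\Big\}\le\min\Big\{T,\ \max_{k\in I_n}\frac{4n}{p_k(\varepsilon)+T^{-2}}\Big\}.$$
(If some $p_k(\varepsilon)<T^{-2}$, the right side equals $T$.) By $\min\{T,x\}\le T^{1-s}x^s$ and Lemma 2, the expectation of the right side is at most
$$T^{\theta+o(1)}\Big(n^s+n^s\min\Big\{n,\frac1{n\varepsilon^2}\Big\}^{1-s}\Big).$$
The first term in the bracket is at most $\sqrt{10L}/\varepsilon$. The second is at most $n^s\,n^{1/2-s}(n\varepsilon^2)^{-1/2}=1/\varepsilon$.

Thus $\mathbb EN(\varepsilon)\le T^{\theta+o(1)}/\varepsilon$. Integrating, with $N(\varepsilon)\le T$ for $\varepsilon<T^{-1/2}$, gives $\text{(Under)}\le T^{\theta+o(1)}$. ∎

## C Proof of Theorem 3: lower bound

### C.1 The criterion

Let
$$\mathcal T=\bigcup_{j\ge0}\{t\in2^{-j}\mathbb Z:2^j\le1+|t|\}.$$
This set is symmetric and contains $\mathbb Z$. Its points in $[-L,L]$ are at least $1/(1+L)$ apart. Call $u(t)$ a *knot* when $t\in\mathcal T$.

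Define $\psi$ on $[0,1]$ by $\psi(0)=0$, with slope $1$ on the left half and slope $0$ on the right half of each interval between consecutive knots. Then $\psi(1)=1/2$. At each knot $u$ we have $\psi(u)=u/2$ and
$$\psi(v)-\psi(u)=(v-u)^+\quad\text{for $v$ in the two half-intervals adjacent to $u$}.\tag{6}$$
The criterion is the distortion risk measure
$$\rho(F)=\int_0^1\Big(\frac12-\psi(F(x))\Big)dx.$$
It belongs to $\mathcal M$, and $\rho(\delta_x)=x/2$.

### C.2 One unfavorable block

Let $s=s_\star$, so that $\Lambda(s)=(1-s)/2>1/3$. Fix $\delta\in(0,1/100)$ and take $\gamma$ from Lemma 3. Since $Q_\tau<1$,
$$\mathbb EQ_\tau^{-s}\le\sum_{y=0}^\infty e^{s(y+1)}\,\mathbb P(Q_\tau<e^{-y}).$$
By (9) below and Markov's inequality, $\mathbb P(Q_\tau<e^{-y})\le\pi^2e^{\tau-y/2}$. So the terms with $y>\tau/(1/2-s)$ sum to $O(1)$, and only $O(\tau)$ terms remain.

We can therefore fix a large integer $\tau\ge\gamma/\delta$ and some $y\ge0$ with $\mathbb P(Q_\tau<e^{-y})>e^{-sy+\tau(\Lambda(s)-\delta)}$. By monotone convergence we can then fix $j$ with
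$$\mathbb P\big(Q_\tau^{(j)}<e^{-y}\big)\ge e^{-sy+\tau(\Lambda(s)-\delta)}.\tag{7}$$
The left side is at most 1, so $y\ge\tau/2$. None of these choices depends on $T$.

### C.3 The instance

Put
$$b=\Big\lceil\frac{(1+\delta)L}{\tau/2+y}\Big\rceil,\qquad n=\big\lceil L^6e^{b(\tau+\gamma)/2}\big\rceil,\qquad t_1=\log(n/L^5).$$
For large $T$ we have $n\le T^{3/4}$. Let $u_1<\dots<u_J$ be the knots $u(t)$ with $|t|\le t_1$. Then $J=O(L^2)$ and $nu_i(1-u_i)\ge L^5/4$.

Since $t_1\ge b(\tau+\gamma)/2+\log L$, for large $T$ the set $\{2^j\le|t|\le t_1\}$ contains $b$ intervals of length $\tau$ with integer endpoints and gaps of at least $\gamma$. All multiples of $2^{-j}$ in these blocks belong to $\mathcal T$.

Define arm 1 by $F_1(x)=u_i$ for $x\in[(i-1)/J,i/J)$. By symmetry, $\rho(F_1)=1/4$. Let $\Delta=1/(2Jn)$, and let every other arm be the Dirac mass with criterion $1/4-\Delta$.

By monotonicity, the index of a Dirac arm is never below its criterion. So arm 1 can be pulled only when its index is at least $1/4-\Delta$. We will only use the weaker threshold $1/4-2\Delta$.

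### C.4 The probability of pulling arm 1

Let $k\in I_n$. The half-intervals adjacent to $u_i$ have length at least $h_i=c\,u_i(1-u_i)/L$. The variable $S_k(u_i\pm h_i)-D_k(u_i)$ has mean $\pm kh_i$ and variance at most $Cku_i(1-u_i)$. By (2) and Bernstein's inequality, $|\Gamma_k(u_i)-u_i|\le h_i$ except with probability $2e^{-cL^3}$.

The following three statements are therefore jointly likely, for all $i$ and all $k\in I_n$:

- $|\Gamma_k(u_i)-u_i|\le h_i$;
- $S_k(u_i+1/n)-S_k(u_i)\le CL$;
- the bounds of Lemma 4 hold for $(U,Y)$ and for $(V,X)$.

Call this event $\mathcal G$. On $\mathcal G$, equation (6) shows that the index of arm 1 is
$$\frac14-\frac1J\sum_{i=1}^J\big(\Gamma_k(u_i)-u_i\big)^+.$$
Suppose this is at least $1/4-2\Delta$. Then $\Gamma_k(u_i)\le u_i+1/n$ for every $i$, and so $S_k(u_i)\ge D_k(u_i)-CL$ by (2). Lemma 4 now gives
$$X\ge Y-2\eta-CL^{-3/2}\ge Y-2^{-j}$$
at every grid point of the $b$ blocks.

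By Markov's inequality, $\mathbb P(\mathcal G^c\mid U,Y)\le T^{-2}$ except with probability $CT^{-8}$. Let $\mathcal A$ be the event that this bound holds and that $Q_{[i]}<e^{-y}$ for every block. Lemma 3 and (7) give
$$\mathbb P(\mathcal A)\ge e^{b(-sy+\tau(\Lambda(s)-\delta))}-CT^{-8}.\tag{8}$$
Condition on $(U,Y)$ in $\mathcal A$. By the first part of Lemma 3, whenever the sample size of arm 1 is in $I_n$, it is pulled with probability at most $e^{-by/(1+\delta)}+T^{-2}$.

### C.5 Conclusion

The choice of $b$ gives $Te^{-by/(1+\delta)}\le e^{b\tau/2}$, while $|I_n|\ge n/m\ge L^4e^{b\tau/2}$. On $\mathcal A$, the expected number of pulls of arm 1 made from sample sizes in $I_n$ is thus $o(|I_n|)$. With conditional probability at least $1/2$, its sample size never passes $\max I_n\le2n$. Hence $\mathcal R_T\ge c\,T\Delta\,\mathbb P(\mathcal A)$.

Using $\Lambda(s)=(1-s)/2$, $\gamma\le\delta\tau$ and $y\ge\tau/2$,
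$$b\Big[\frac{\tau+\gamma}2+sy-\tau(\Lambda(s)-\delta)\Big]=b\Big[s\Big(\frac\tau2+y\Big)+\frac\gamma2+\delta\tau\Big]\le(1+\delta)(s+2\delta)L+O(1).$$
In particular the error term in (8) is negligible, and $\mathcal R_T\ge T^{1-(1+\delta)(s+2\delta)-o(1)}$. The criterion does not depend on $\delta$, so letting $\delta\to0$ proves the bound.

To obtain densities, replace each reward $Z$ by $(1-\zeta)Z+\zeta\xi$, with $\xi$ an independent uniform and $\zeta=\Delta/10$. Since $|\rho(F)-\rho(G)|\le\int|F-G|$, every criterion and every index moves by at most $\zeta$. The gap stays above $\Delta/2$, and a pull of arm 1 still requires its unperturbed index to be at least $1/4-2\Delta$. ∎

## D Proof of Theorem 1: properties of $\Lambda$

### D.1 Upper bound

We use the reverse hypercontractive inequality of Borell (1982). If $\xi,\xi'$ are i.i.d. centered Gaussian vectors, $f\ge0$, $q<p<1$ and $r^2\le(1-p)/(1-q)$, then
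$$\big\|\mathbb E[f(r\xi+\sqrt{1-r^2}\,\xi')\mid\xi]\big\|_q\ge\|f(\xi)\|_p.$$
The process $(X-Y)/\sqrt2$ is OU. By the arcsine law, it is nonnegative on $[0,\tau]$ with probability $\pi^{-1}\arcsin e^{-\tau/2}\ge e^{-\tau/2}/\pi$.

Apply Borell's inequality on finite grids, with $\xi=-Y$, $\xi'=X$, $r=1/\sqrt2$, $q=-s$, $p=(1-s)/2$, and $f$ the indicator of nonnegativity. Refining the grids gives
$$\mathbb EQ_\tau^{-s}\le\big(\pi e^{\tau/2}\big)^{2s/(1-s)}.\tag{9}$$

### D.2 Existence of the limit

Let $\overline\Lambda$ and $\underline\Lambda$ be the upper and lower limits. The function $\overline\Lambda$ is nondecreasing, is convex by Hölder's inequality, and lies in $[0,s/(1-s)]$ by (9). It is therefore continuous on $[0,1)$.

Apply Lemma 3 to $b=\lfloor\tau'/(\tau+\gamma)\rfloor$ blocks in $[0,\tau']$, and let $j\to\infty$. This gives
$$\mathbb EQ_{\tau'}^{-s}\ge\big(\mathbb EQ_\tau^{-s/(1+\delta)}\big)^b.$$
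Letting $\tau'\to\infty$ and then $\tau\to\infty$ yields $\underline\Lambda(s)\ge\overline\Lambda(s/(1+\delta))$. Letting $\delta\to0$ gives $\underline\Lambda=\overline\Lambda$.

### D.3 The inequality $\Lambda(1/3)>1/3$

We re-weight the wall before averaging, in the spirit of constrained annealing (Morita, 1964). For $\kappa>0$ put $W=\exp\int_0^\tau(Y^2/8+\kappa Y)\,dt$. By Hölder's inequality,
$$\big(\mathbb EW^{1/4}\big)^4\le\mathbb E[Q_\tau W]\,\big(\mathbb EQ_\tau^{-1/3}\big)^3.\tag{10}$$

Let $\phi$ be the square root of the standard normal density. Relative to Brownian motion started from Lebesgue measure, Girsanov's theorem gives the OU law on $[0,\tau]$ the density
$$\phi(Y(0))\,\phi(Y(\tau))\exp\Big(-\int_0^\tau\Big(\frac{Y^2}8-\frac14\Big)dt\Big).$$
The Feynman–Kac formula then gives
$$\mathbb EW^{1/4}=\langle\phi,e^{-\tau H_1}\phi\rangle,\qquad\mathbb E[Q_\tau W]=\langle\phi\otimes\phi,e^{-\tau H_2}\,\phi\otimes\phi\rangle,$$
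where
$$H_1=-\tfrac12\partial_y^2+\tfrac3{32}y^2-\tfrac\kappa4y-\tfrac14,\qquad H_2=-\tfrac12(\partial_x^2+\partial_y^2)+\tfrac18x^2-\kappa y-\tfrac12.$$
Here $H_2$ acts on $\{x>y\}$ with Dirichlet boundary conditions. Its potential is bounded below on that set.

We need two classical ground-state energies. That of $-\alpha\partial^2+\beta v^2$ on $\mathbb R$ is $\sqrt{\alpha\beta}$. That of $-\alpha\partial^2+\beta z$ on $(0,\infty)$, with a Dirichlet condition, is $a_1\alpha^{1/3}\beta^{2/3}$. Here $-a_1=-2.33810\ldots$ is the first zero of the Airy function.

Completing the square shows that $H_1$ has ground-state energy
$$E_1=\frac{\sqrt3}8-\frac{\kappa^2}6-\frac14.$$
Its ground state is positive, so $\mathbb EW^{1/4}\ge c_\kappa e^{-\tau E_1}$ with $c_\kappa>0$.

In the coordinates $v=(x+y)/\sqrt2$ and $z=(x-y)/\sqrt2>0$,
$$H_2=\Big[-\tfrac12\partial_v^2+\tfrac1{16}\big(v+z-4\sqrt2\,\kappa\big)^2\Big]+\Big[-\tfrac12\partial_z^2+\sqrt2\,\kappa z\Big]-2\kappa^2-\tfrac12.$$
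Bound the quadratic form of the first bracket for each fixed $z$, and that of the second for each fixed $v$. This gives $H_2\ge E_2$, where
$$E_2=\frac{\sqrt2}8+a_1\kappa^{2/3}-2\kappa^2-\frac12.$$
Hence $\mathbb E[Q_\tau W]\le e^{-\tau E_2}$.

Now (10) yields $3\Lambda(1/3)\ge E_2-4E_1$. With $\kappa^{2/3}=3/4$,
$$3\Lambda(1/3)\ge\frac12+\frac{\sqrt2}8-\frac{\sqrt3}2+\frac34a_1-\frac9{16}>0.5+0.1767-0.8661+1.7535-0.5625=1.0016.$$

The function $s+2\Lambda(s)$ is continuous and strictly increasing. It exceeds $1$ at $s=1/3$, and by (9) it is at most $1$ at $s=2-\sqrt3$. So $2-\sqrt3\le s_\star<1/3$. ∎

## E Auxiliary results

### E.1 Proof of Lemma 1

Take the greatest convex minorant of the points $(i,U_{(i)})$, $0\le i\le n+1$, where $U_{(0)}=0$ and $U_{(n+1)}=1$. Let its $k$ faces have lengths $l_1,\dots,l_k$ and heights $h_1,\dots,h_k$. The heights cut $[0,1]$ into $k$ intervals. Consider two conditions on $V_1,\dots,V_n$:

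- Interval $j$ contains $l_j$ of them for $j<k$, and the last interval contains $l_k-1$.
- In each interval $j$, the $i$-th point has relative position at most $i/l_j$, for every $i$.

Together they imply $V_{(i)}\le U_{(i)}$ for all $i$, that is, $S_n\ge D_n$.

Let $f_l(h)=n!\prod_jh_j^{l_j-1}/(l_j-1)!$ be the $\mathrm{Dir}(l)$ density. The first condition has probability $f_l(h)\prod_{j<k}h_j/l_j$. By the cycle lemma, $l_j-1$ uniform points satisfy the second with probability $1/l_j$, and an extra point only helps. Hence
$$p_n(0)\ge f_l(h)\prod_{j\le k}\frac{h_j}{l_j^2}.$$
This bound does not depend on the order of the faces.

We use the following theorem (Abramson and Pitman, 2011, extending Sparre Andersen and Spitzer). Suppose a walk has exchangeable increments and, almost surely, no two distinct nonempty subsets of them have the same average. Then the multiset of (length, height) pairs of its faces has the law of the multiset of (size, sum of increments) over the cycles of an independent uniform permutation.

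We may thus take $l$ to be the cycle lengths of a uniform permutation of $n+1$ elements, and $h\sim\mathrm{Dir}(l)$ given $l$. Then $\mathbb E[1/f_l(h)\mid l]=1/(k-1)!\le1$. Writing $\Gamma$ here for Euler's function, and using $\Gamma(l_j-\frac12)/\Gamma(l_j)\le\sqrt{\pi/l_j}$,
$$\mathbb E\Big[\prod_jl_jh_j^{-1/2}\,\Big|\,l\Big]=\frac{\Gamma(n+1)}{\Gamma(n+1-k/2)}\prod_j\frac{l_j\,\Gamma(l_j-\frac12)}{\Gamma(l_j)}\le\big(\sqrt\pi\,(n+1)\big)^k.$$
Hölder's inequality with exponents $3$ and $3/2$ gives $\mathbb E[p_n(0)^{-1/3}]\le\mathbb Ez^k$, where $z=(\sqrt\pi(n+1))^{2/3}$. The generating function of the number of cycles satisfies
$$\mathbb Ez^k=\prod_{i=0}^n\frac{z+i}{1+i}\le e^{z(1+\log(n+1))}.\qquad∎$$

### E.2 Boundary crossing with a margin

In E.2 and E.3, $s=s_\star$ and $\ell=\lceil4C_0L\rceil$. Define
$$\beta_n(d)=\min_{k,k'}\ \mathbb P\big(S_{k'}(u)-k'u\ge D_k(u)-ku-d\ \text{for all }u\in[0,1]\ \big|\ U\big),$$
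where $k$ and $k'$ range over the integers within $2n/m$ of $n$.

**Lemma 5.** *Uniformly in $n\le T$ and $d\ge\ell$,*
$$\mathbb E\big(\beta_n(d)+T^{-2}\big)^{-s}\le T^{o(1)}(1+n/d^2)^{1-s}.$$

*Proof.* On the likely events of Lemma 4, all the required inequalities follow from
$$X(t)-Y(t)\ge2\eta-\frac d{2\sigma_n(t)}\quad\text{for all }t.\tag{11}$$
Let $t_0=\log(L^2(1+n/d^2))$. For $|t|\ge t_0$ we have $d/(2\sigma_n(t))\ge\frac L2e^{(|t|-t_0)/2}$. The supremum of an OU process over a unit interval has Gaussian tails. So it is likely that $|X|$ and $|Y|$ stay below $\frac L5e^{(|t|-t_0)/2}$ on $\{|t|\ge t_0\}$, in which case (11) holds there.

On a likely event for $(U,Y)$ we therefore have $\beta_n(d)\ge Q'-CT^{-10}$, where
$$Q'=\mathbb P\big(X\ge Y+2\eta\text{ on }[-t_0,t_0]\ \big|\ Y\big).$$

Let $Q$ be the same probability without the shift $2\eta$. It has the law of $Q_{2t_0}$. The constant function $2\eta$ on $[-t_0,t_0]$ has squared Cameron–Martin norm $4\eta^2(1+t_0/2)$. The Cameron–Martin formula and Hölder's inequality with exponents $1+\eta$ and $1+1/\eta$ give
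$$Q\le(Q')^{1/(1+\eta)}\,e^{2\eta(1+t_0/2)}.$$
Since $t_0=O(L)$ and $\eta\to0$, this gives $Q'\ge T^{-o(1)}Q$ whenever $Q\ge T^{-3}$. Whether or not $Q\ge T^{-3}$, we get $\beta_n(d)+T^{-2}\ge T^{-o(1)}Q$ on the likely event. Its complement contributes $O(T^{-10+2s})$ to the expectation.

Finally $t_0\to\infty$, so $\mathbb EQ^{-s}=e^{(2\Lambda(s)+o(1))t_0}$, and $2\Lambda(s)=1-s$. ∎

### E.3 Proof of Lemma 2

**Case 1: $n\le10m$.** The window has at most 11 elements. Apply Lemma 1 to each, using $s<1/3$ and $m^{2/3}\log m=o(L)$.

**Case 2: $n\varepsilon\ge L^2$.** Apply a Chernoff bound to the cells of a grid of mesh $\varepsilon/2$. It is likely that every subinterval of $[0,1]$ of length $\varepsilon$ contains at least $n\varepsilon/4$ of $V_1,\dots,V_n$. Then, for $k\in I_n$, the inequality $S_k\ge D_k-n\varepsilon/4$ implies $S_k(\cdot+\varepsilon)\ge D_k$. So $p_k(\varepsilon)\ge\beta_n(n\varepsilon/4)-CT^{-10}$. Lemma 5 concludes, as $1/(n\varepsilon^2)\le n$.

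**Case 3: $n>10m$ and $n\varepsilon<L^2$.** Here $1/(n\varepsilon^2)\ge n/L^4$. It suffices to prove the bound $T^{o(1)}n^{1-s}$ with $p_k(0)$ in place of $p_k(\varepsilon)$.

Put $a=m/n$ and split $[0,1]$ into the zones $[0,a]$, $(a,1-a]$ and $(1-a,1]$. Let
$$n_+=\max I_n,\qquad x=D_n(a),\qquad x_+=D_{n_+}(a),\qquad y=n-D_n(1-a).$$
By Bernstein's inequality, the following event is likely:
$$\mathcal E=\big\{|x-m|\le C\sqrt{mL},\ \ |y-m|\le C\sqrt{mL},\ \ x_+-x\le CL\big\}.$$
Its complement contributes $O(T^{-10+2s})$, so we work on $\mathcal E$.

*A sufficient event.* For $k\in I_n$, require of $V_1,\dots,V_k$ that:

1. exactly $x_++\ell$ of them lie in the first zone and exactly $y-\ell$ in the last;
2. $S_k\ge D_{n_+}$ on the first zone;
3. $k-S_k\le n-D_n$ on the last zone;
4. on the middle zone, rescaled to $[0,1]$, the centered counting function of the $V$-points is at least that of the $U_i$, $i\le k$, minus $\ell$.

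Conditions 2 and 3 give $S_k\ge D_k$ on the outer zones. Condition 1 gives $S_k-D_k\ge\ell$ at both ends of the middle zone. Inside that zone, $S_k-D_k$ is the linear interpolation of its end values plus the difference of the centered counting functions. So condition 4 gives $S_k\ge D_k$ there too.

*Conditions 2–4.* Given $U$ and condition 1, these three conditions are independent. Let $p^-$ be the value of $p_{x_+}(0)$ for the $x_+$ rescaled data points of the first zone. Let $p^+$ be the value of $p_y(0)$ for the $y$ rescaled data points of the last zone. Conditions 2 and 3 have probabilities at least $p^-$ and $p^+$, because extra $V$-points help in the first zone and fewer $V$-points help in the last.

Put $n_0=n-x-y\ge n/2$. Both middle counts are within $n/m\le2n_0/m$ of $n_0$. So condition 4 has probability at least $\beta=\beta_{n_0}(\ell)$, computed for the sequence of rescaled middle data points.

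None of $p^-,p^+,\beta$ depends on $k$. Given the zone of every $U_i$, the three rescaled data sequences are independent and i.i.d. uniform. On $\mathcal E$ we have $x_+,y\le2m$, so Lemmas 1 and 5 give
$$\mathbb E\Big[\big(p^-p^+(\beta+T^{-2})\big)^{-s}\ \Big|\ \text{zones}\Big]\le T^{o(1)}n^{1-s}.\tag{12}$$

*Condition 1.* Let $\pi_k(i,j)$ be the probability that $k$ uniforms put $i$ points in the first zone and $j$ in the last. For $i,j=m+O(\sqrt{mL})$,
$$\frac{\pi_n(i+1,j)}{\pi_n(i,j)}=\frac m{i+1}\cdot\frac{n-i-j}{n-2m}=1+O(L^{-1/8}),$$
and likewise in $j$. Also $\pi_{k+1}(i,j)\ge(1-2a)\,\pi_k(i,j)$. Going from $\pi_n(x,y)$ to $\pi_k(x_++\ell,y-\ell)$ takes $O(L)$ steps of the first kind and at most $1/a$ of the second. So condition 1 has probability at least $T^{-o(1)}\pi_n(x,y)$.

*Conclusion.* On $\mathcal E$,
$$\min_{k\in I_n}p_k(0)+T^{-2}\ge T^{-o(1)}\,\pi_n(x,y)\,p^-p^+(\beta+T^{-2}).$$
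Since $\pi_n$ is the law of $(x,y)$, we have $\mathbb E[\mathbf 1_{\mathcal E}\,\pi_n(x,y)^{-s}]\le(2m+1)^2$. Together with (12), this proves the lemma. ∎

### E.4 Proof of Lemma 3

Choose $\gamma$ so that $r=e^{-\gamma/2}$ satisfies $(1+r)/(1-r)\le1+\delta$. Let $\xi_i$ be a linear functional of $X$ on the $i$-th block. The Markov property gives $|\mathrm{Corr}(\xi_i,\xi_{i'})|\le r^{|i-i'|}$, and so
$$\mathrm{Var}\sum_i\xi_i\le(1+\delta)\sum_i\mathrm{Var}\,\xi_i.$$
Chen, Dafnis and Paouris (2015, Theorem 1) prove the following. If the covariance of a centered Gaussian vector is at most $p$ times its block-diagonal part, then $\mathbb E\prod_if_i\le\prod_i\|f_i\|_p$ for nonnegative functions $f_i$ of the blocks. Applying this to indicators, with $Y$ fixed and $p=1+\delta$, proves the first claim.

Each $f(Q_{[i]})$ is a nonnegative nondecreasing function of finitely many values of $Y$. Gaussian vectors with nonnegative covariances are associated (Pitt, 1982). With stationarity, this proves the second claim. ∎

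## F Proofs for Section 4

### F.1 Proof of Proposition 1

Vlassis and Thomas (2026) prove the following. If $\xi_1,\dots,\xi_n$ are independent and nonnegative with means at most 1, and $(w_0,\dots,w_n)\sim\mathrm{Dir}(1,\dots,1)$ is independent of them, then $P=\mathbb P(\sum_{i\ge1}w_i\xi_i\le1\mid\xi)$ satisfies $\mathbb P(P\le\alpha)\le\alpha$ for all $\alpha\in[0,1]$.

Choose $f\in\mathcal F$ with $\mu=\int f\,dF_1\ge\rho(F_1)-\varepsilon$. If $\mu=f(1)$ then $q_n(\varepsilon)=1$. Otherwise take $\xi_i=(f(1)-f(Z_{1,i}))/(f(1)-\mu)$, which gives $q_n(\varepsilon)\ge P$. In both cases $\mathbb E\min\{T,1/q_n(\varepsilon)\}\le1+L$.

The terms of (5) with $n>10L/\varepsilon^2$ contribute $O(1)$, so $\mathbb EN(\varepsilon)\le\min\{T,CL^2/\varepsilon^2\}$. Integrating gives $\text{(Under)}\le CL\sqrt T$, and B.1 bounds (Over). ∎

### F.2 Proof of Proposition 2

By convexity, $\Lambda(1/2)\ge\frac32\Lambda(1/3)>1/2$, so $s'<1/2$. Repeat Appendix C with $s=s'$. Now $\Lambda(s)=1-s>1/2$, and (7) gives $y\ge(1-2\delta)\tau$. Take
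$$b=\Big\lceil\frac{(1+\delta)L}{\tau+y}\Big\rceil,\qquad n=\big\lceil L^7e^{b(\tau+\gamma)}\big\rceil\le T^{3/4}.$$
Use only the knots with $-t_1\le t\le-\log L$, a range that contains $b$ blocks. Then $\rho(F_1)\in[1/4,1/2]$ takes the place of $1/4$.

The sampler now uses $k+r_k-1$ uniforms, which is within $2n/m$ of $n$. At each knot this adds to the mean of the sampler's counting function at most
$$C\sqrt n\,u(t)\le C\sigma_n(t)/\sqrt L.$$
This is negligible compared with both $kh_i$ and $2^{-j}\sigma_n(t)$, so C.4 is unchanged.

In C.5 we now have $Te^{-by/(1+\delta)}\le e^{b\tau}=o(|I_n|)$. The exponent becomes
$$b\big[\tau+\gamma+sy-\tau(\Lambda(s)-\delta)\big]=b\big[s(\tau+y)+\gamma+\delta\tau\big]\le(1+\delta)(s+2\delta)L+O(1).\qquad∎$$

### F.3 Proof of Proposition 3

Choose $q\in(0,1)$ with $2\log(1/q)<\delta\log\lambda$, and put $z=1/(2\lambda)$. Arm 1 is uniform on $[0,\xi]$ with probability $q$, and uniform on $[z,z+\xi]$ otherwise. Arm 2 is uniform on $[3\xi,4\xi]$.

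As $\xi\to0$, $\rho(F_1)\to(1-q)z(1-q/2)>0$ and $\rho(F_2)\to0$. Fix $\xi<z$ small enough that arm 1 is strictly better and $\lambda(1-\xi)^2\ge\sqrt\lambda$.

If all $k$ observed rewards of arm 1 lie in $[0,\xi]$, its index is at most
$$\xi+w_0\big(1-\sqrt\lambda\,(1-w_0)\big).$$
Since $1-w_0\sim\mathrm{Beta}(k,1)$, this exceeds $\xi$ with probability at most $\lambda^{-k/2}$.

The index of arm 2 equals 1 before its first pull. After $j\ge1$ pulls it is at least $3\xi-\lambda(\xi^2+w_0)$. So it is at most $\xi$ with probability at most $\omega^j$, where $\omega=1-\xi/\lambda$. Put
$$M=\sum_{j\ge1}\frac{\omega^j}{1-\omega^j},\qquad n=\Big\lceil\frac{2\log(4T)}{\log\lambda}\Big\rceil,\qquad n'=n+\lceil4M\rceil.$$

Condition on the first $n'$ rewards of arm 1 lying in $[0,\xi]$, which has probability $q^{n'}$. While its sample size is in $[n,n']$, its index exceeds $\xi$ at some round with probability at most $1/4$. Until that happens, arm 2 is pulled whenever its own index exceeds $\xi$. So arm 1 receives at most $M$ pulls in expectation during this period.

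By Markov's inequality, with probability at least $1/2$ arm 1 is pulled fewer than $n'$ times in total. Hence, for large $T$,
$$\mathcal R_T\ge\tfrac12\big(\rho(F_1)-\rho(F_2)\big)(T-n')\,q^{n'}\ge T^{1-\delta}.\qquad∎$$
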